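# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR THE TWO-POINT LOCAL PARTIAL LIKELIHOOD ESTIMATOR

Claude

*Autonomous unpublished manuscript*

Chen and Zhou [*Ann. Statist.* **35** (2007) 888–916] introduced a two-step estimator of the relative risk $\psi(x_2)-\psi(x_1)$ in the nonparametric proportional hazards model and showed that it is asymptotically normal. We give a shorter proof, under the same conditions and on the whole time axis. The main observation is that an error in the first step moves the second-step score by no more than a shift of the same size in its scalar argument. It is therefore enough to evaluate the score at nonrandom points, where a single dominated convergence argument gives the bias, the slope and the variance. No preliminary consistency proof, uniform law of large numbers or martingale central limit theorem is needed. The rate of the first step is proved as well. The result carries over to differences between groups.

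**1. Introduction.** Let a survival time $T$ have conditional hazard

$$(1.1)\qquad \lambda(t|x)=\lambda_0(t)\exp\{\psi(x)\}$$

given a real covariate $X=x$, with $\lambda_0$ and $\psi$ both unknown. The data $(X_i,Y_i,\delta_i)$, $i=1,\dots,n$, are independent copies of $(X,\min(T,C),I\{T\le C\})$, where the censoring time $C$ and $T$ are conditionally independent given $X$. Fan, Gijbels and King [4] estimated the derivatives of $\psi$ by localizing Cox's partial likelihood at one point. Chen and Zhou [3] localized it at two points and, plugging in these derivative estimates, obtained a direct estimator of $\alpha=\psi(x_2)-\psi(x_1)$. Their main result, Theorem 1 of [3], gives its limit distribution.

The proof in [3] follows the scheme of Andersen and Gill [1]. Consistency is derived from a convexity lemma. The score is then expanded jointly in $\alpha$ and the $2p$ plugged-in coefficients, the limits of three blocks of second derivatives are found, the bias is computed separately, and the martingale central limit theorem is applied. The convergence of risk set averages and the first-step rate are imported from Lemma 1 and Theorem 4 of [4].

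In this paper we avoid the expansion. The second-step score depends on the fitted risk function only through the ratio of two positive sums, one from each neighborhood, and it is monotone in that ratio. A uniform error $\varepsilon$ in the fitted polynomials thus traps the score between its error-free values at $a-\varepsilon$ and $a+\varepsilon$. The limit distribution can then be read from the sign of the score at a nonrandom point. If that point is centered at $\alpha$ plus the bias, the Taylor remainder has kernel mean zero and drops out. We use only two outside results: the isometry for counting process martingales and Lyapunov's central limit theorem for independent variables.

Several ingredients have earlier sources. Inverting a monotone estimating function goes back to Hodges and Lehmann [7] and Huber [9]. The martingale form of the score is from [1], and its approximation by an independent sum is standard; see Lin and Wei [11]. The closest work on method is that of Hjort and Pollard [6], who showed for parametric Cox regression that no separate consistency proof is needed, and that pointwise convergence with domination can replace uniform convergence. We borrow the latter device. Their convexity method would still call for a joint quadratic expansion in $2p+1$ parameters here, and this is what the monotonicity bound removes. Our bound for the first step is a usual concavity argument, in the spirit of [6] and [10]. Related estimators of $\psi$ were studied by Honda [8] and by Chen, Guo, Sun and Wang [2].

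Section 2 defines the estimator and states the results, and Section 3 concludes. All proofs are in the Appendix.

**2. Local partial likelihood estimators.** For weights $w_i\ge0$ and a trial risk function $g$, put

$$(2.1)\qquad \ell_w(g)=\sum_{i:\,w_i>0}\delta_iw_i\Big[g(X_i)-\log\sum_{j:\,Y_j\ge Y_i}w_je^{g(X_j)}\Big].$$

Adding a constant to $g$ does not change $\ell_w(g)$. Both steps of the estimator maximize a function of this form.

2.1. *Estimation of the relative risk function.* Fix $x_1\ne x_2$, a kernel $K$, bandwidths $h,h_1$ and degrees $p\le p_1$.

The first step is the method of [4]. For $l=1,2$, take the weights $K\{(X_i-x_l)/h_1\}$ and maximize (2.1) over $g(y)=\sum_{r=1}^{p_1}\beta_r(y-x_l)^r$. Call the maximizing coefficients $\hat\beta_{lr}$, and write

$$\hat Q_l(y)=\sum_{r=1}^p\hat\beta_{lr}(y-x_l)^r,\qquad Q_l(y)=\sum_{r=1}^p\frac{\psi^{(r)}(x_l)}{r!}(y-x_l)^r.$$

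For the second step let $u_{li}=(X_i-x_l)/h$ and $w_i=K(u_{1i})+K(u_{2i})$. The windows $J_l=x_l+h\operatorname{supp}K$ are disjoint for large $n$. Define

$$\hat g_a=\hat Q_1\ \text{ on }J_1,\qquad \hat g_a=a+\hat Q_2\ \text{ on }J_2,$$

and let $\hat\alpha$ maximize $\ell_w(\hat g_a)$ over $a$. Up to a positive factor and an additive constant, this is the criterion (2.9) of [3]. Any measurable choice of maximizers is allowed. We shall see that they exist with probability tending to one; otherwise the estimators may be defined arbitrarily.

Write $S(t|x)=P(Y\ge t|X=x)$ and $\Lambda_0(t)=\int_0^t\lambda_0$. The conditions are those of [3]:

1. $K$ is a symmetric probability density, bounded and compactly supported;
2. $\psi$ is $p_1+1$ times continuously differentiable near $x_1$ and $x_2$;
3. $X$ has a density $f$ that is continuous at $x_1$ and $x_2$;
4. the functions $S(t|\cdot)$, $t\ge0$, are equicontinuous at $x_1$ and $x_2$;
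5. $nh\to\infty$, $h/h_1\to0$, $nh^{2p+3}=O(1)$ and $nh_1^{2p_1+3}=O(1)$.

Condition 5 implies that $h\to0$, $h_1\to0$ and $nh_1\to\infty$. With the convention $0/0=0$, set

$$a_x(t)=e^{\psi(x)}f(x)S(t|x),\qquad \kappa=\int_0^\infty\frac{a_{x_1}a_{x_2}}{a_{x_1}+a_{x_2}}\,d\Lambda_0 .$$

We assume $\kappa>0$. This is implicit in [3], since the variance below is otherwise undefined.

THEOREM 1 (Chen and Zhou). *If conditions 1–5 hold, then*

$$\sqrt{nh}\,(\hat\alpha-\alpha-b_n)\xrightarrow{D}N\Big(0,\ \kappa^{-1}\!\int K^2(u)\,du\Big),$$

*where*

$$b_n=\frac{h^{p+1}}{(p+1)!}\{\psi^{(p+1)}(x_2)-\psi^{(p+1)}(x_1)\}\int u^{p+1}K(u)\,du .$$

REMARK 1. The proof does not use the symmetry of $K$. From condition 4 it uses only the continuity of $S(t|\cdot)$ for each fixed $t$. Time is not truncated, and the risk sets may become empty.

2.2. *Differences between groups.* Suppose that a label $G\in\{1,2\}$ is also observed, that group $l$ has risk function $\psi_l$, and that censoring is independent given $(X,G)$. To estimate $\rho=\psi_2(x)-\psi_1(x)$, Chen and Zhou use the same two steps, with the $l$th window consisting of the members of group $l$ whose covariate is near $x$. Call the result $\hat\rho$. Let $f_l(y)=f(y)P(G=l|X=y)$ and $S_l(t|y)=P(Y\ge t|X=y,G=l)$, and put

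$$\tilde a_l(t)=e^{\psi_l(x)}f_l(x)S_l(t|x),\qquad \tilde\kappa=\int_0^\infty\frac{\tilde a_1\tilde a_2}{\tilde a_1+\tilde a_2}\,d\Lambda_0 .$$

THEOREM 2. *Assume conditions 1 and 5, conditions 2–4 for $\psi_l,f_l,S_l$ at $x$ $(l=1,2)$, and $\tilde\kappa>0$. Then*

$$\sqrt{nh}\,(\hat\rho-\rho-\tilde b_n)\xrightarrow{D}N\Big(0,\ \tilde\kappa^{-1}\!\int K^2(u)\,du\Big),$$

*where $\tilde b_n$ is $b_n$ with $\psi_l^{(p+1)}(x)$ in place of $\psi^{(p+1)}(x_l)$.*

REMARK 2. Theorem 2 of [3] has $\sum_l(\int\tilde a_l\,d\Lambda_0)^{-1}$ in place of $\tilde\kappa^{-1}$; its proof uses one at-risk probability for both groups. By Jensen's inequality the two expressions agree if $\tilde a_2/(\tilde a_1+\tilde a_2)$ is constant almost everywhere for $(\tilde a_1+\tilde a_2)\,d\Lambda_0$, and otherwise that of [3] is too small. For example, with no censoring, equally likely groups and $\rho=\log2$, it equals $4/f(x)$, whereas $\tilde\kappa^{-1}=4/\{(2-\log3)f(x)\}\approx4.44/f(x)$. This does not affect Theorem 1.

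**3. Conclusion.** The limit theorem for the two-point estimator reduces to the behavior of a monotone scalar score at nonrandom arguments. The first step enters only through its rate, by a deterministic inequality. Second derivatives of the likelihood appear only in a lower bound used to obtain that rate.

## APPENDIX: PROOFS

We begin with three formulas that serve both steps. Time integrals are over $(0,\infty)$, $n$ is large, and $c,c'$ denote positive constants. Let

$$R_i(t)=I\{Y_i\ge t\},\quad N_i(t)=\delta_iI\{Y_i\le t\},\quad A_i(t)=\int_0^tR_ie^{\psi(X_i)}\,d\Lambda_0,\quad M_i=N_i-A_i .$$

Given $X_i$, the variable $A_i(\infty)\le e^{\psi(X_i)}\Lambda_0(T_i)$ is stochastically no larger than a standard exponential variable. In the filtration generated by all covariates and the observed past, the $M_i$ are orthogonal square integrable martingales with predictable variations $A_i$ ([5], Chapters 1 and 2). So for bounded predictable $H_i$, each $\int H_i\,dM_i$ has mean zero and

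$$(\mathrm A.1)\qquad E\Big(\sum_i\int H_i\,dM_i\Big)^2=E\sum_i\int H_i^2\,dA_i .$$

Next, let $Z_i=Z(X_i)$ be a scalar or vector covariate, and let $\bar Z_g(t)$ be the average of the $Z_j$ with weights $w_jR_j(t)e^{g(X_j)}$, taken as zero if all weights vanish. The gradient of $\ell_w(g+\theta^TZ)$ at $\theta=0$ is

$$U(g)=\sum_i\int w_i(Z_i-\bar Z_g)\,dN_i .$$

Since $\sum_iw_iR_ie^{g(X_i)}(Z_i-\bar Z_g)=0$ at all times,

$$(\mathrm A.2)\qquad U(g)=\sum_i\int w_i(Z_i-\bar Z_g)\,dM_i+\sum_i\int w_i(Z_i-\bar Z_g)\{1-e^{(g-\psi)(X_i)}\}\,dA_i .$$

Finally, take $x\in\{x_1,x_2\}$, $\tilde h\in\{h,h_1\}$ and a bounded measurable $\phi$ with compact support. The average

$$B_\phi(t)=\frac1{n\tilde h}\sum_i\phi\Big(\frac{X_i-x}{\tilde h}\Big)R_i(t)e^{\psi(X_i)}$$

has mean $\int\phi(u)a_{x+\tilde hu}(t)\,du$ and variance $O(1/n\tilde h)$. Hence $B_\phi(t)\to a_x(t)\int\phi$ in $L^2$ for each $t$. Let $H_n$ be uniformly bounded measurable processes and $H$ a bounded nonrandom function, with $H_n(t)\to H(t)$ in probability whenever $a_x(t)>0$. Then

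$$(\mathrm A.3)\qquad \frac1{n\tilde h}\sum_i\phi\Big(\frac{X_i-x}{\tilde h}\Big)\int H_n\,dA_i=\int H_nB_\phi\,d\Lambda_0\ \xrightarrow{L^1}\ \Big(\int\phi\Big)\int Ha_x\,d\Lambda_0 .$$

Indeed, $E|H_nB_\phi-Ha_x\int\phi|$ tends to zero at each $t$. It is at most $c'e^{-c\Lambda_0(t)}$, because $S(t|y)\le\exp\{-e^{\psi(y)}\Lambda_0(t)\}$ and $\psi,f$ are bounded near $x$. As $\int e^{-c\Lambda_0}d\Lambda_0\le1/c$, dominated convergence applies.

PROOF OF THEOREM 1. Put $m=nh$, $Z_i=I\{X_i\in J_2\}$ and $\gamma=a_{x_2}/(a_{x_1}+a_{x_2})$. Then $U(\hat g_a)$ is the derivative of the concave function $a\mapsto\ell_w(\hat g_a)$. Define $g_a$ like $\hat g_a$, with $Q_l$ in place of $\hat Q_l$. Let

$$\alpha_z=\alpha+b_n+z/\sqrt m,\qquad W_n=m^{-1/2}\sum_i\int w_i(Z_i-\gamma)\,dM_i .$$

The sum $W_n$ has i.i.d. centered terms. By (A.1) and (A.3), its variance tends to

$$\Big(\int K^2\Big)\int\{\gamma^2a_{x_1}+(1-\gamma)^2a_{x_2}\}\,d\Lambda_0=\kappa\int K^2 .$$

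The $i$th term is at most $m^{-1/2}w_i\{1+A_i(\infty)\}$ in absolute value, so the third absolute moments add up to $O(m^{-1/2})$. Lyapunov's theorem gives $W_n\xrightarrow{D}W\sim N(0,\kappa\int K^2)$.

*The score with the true polynomials.* We show that, for each fixed $z$,

$$(\mathrm A.4)\qquad m^{-1/2}U(g_{\alpha_z})=W_n-\kappa z+o_p(1).$$

Write $q_l=\psi^{(p+1)}(x_l)/(p+1)!$ and $\mu=\int u^{p+1}K(u)\,du$, so that $b_n=h^{p+1}\mu(q_2-q_1)$. Let $g=g_{\alpha_z}+\psi(x_1)+h^{p+1}\mu q_1$, which has the same score as $g_{\alpha_z}$. For $X_i\in J_l$,

$$g(X_i)=\psi(x_l)+Q_l(X_i)+h^{p+1}\mu q_l+zZ_i/\sqrt m .$$

Since $\sqrt m\,h^{p+1}$ is bounded, Taylor's theorem gives, uniformly for $X_i\in J_l$,

$$(\mathrm A.5)\qquad \sqrt m\,\{1-e^{(g-\psi)(X_i)}\}=\sqrt m\,h^{p+1}q_l\,(u_{li}^{p+1}-\mu)-zZ_i+o(1).$$

In particular $g-\psi\to0$ uniformly on the windows. The convergence of $B_K(t)$ at $x_1$ and $x_2$ then shows that $\bar Z_g(t)\to\gamma(t)$ in probability whenever $a_{x_1}(t)+a_{x_2}(t)>0$. Also $\bar Z_g$ is predictable and lies in $[0,1]$.

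Now divide (A.2) by $\sqrt m$. The first sum differs from $W_n$ by a variable with second moment

$$E\,m^{-1}\sum_iw_i^2\int(\bar Z_g-\gamma)^2\,dA_i,$$

which tends to zero by (A.3). In the second sum, substitute (A.5) and apply (A.3) in each window. The first term of (A.5) contributes $o_p(1)$, because $\int(u^{p+1}-\mu)K(u)\,du=0$. The second contributes $-z\int(1-\gamma)a_{x_2}\,d\Lambda_0+o_p(1)=-\kappa z+o_p(1)$. The third contributes $o_p(1)$, because $m^{-1}\sum_iw_iA_i(\infty)=O_p(1)$. This proves (A.4).

*The score with the estimated polynomials.* Let $\varepsilon_n=\sum_l\sup_{J_l}|\hat Q_l-Q_l|$. We prove below that

$$(\mathrm A.6)\qquad \sqrt m\,\varepsilon_n\xrightarrow{p}0 .$$

For any $g$, the score $U(g)$ is nonincreasing in the values $\bar Z_g(t)$, and

$$\frac{\bar Z_g(t)}{1-\bar Z_g(t)}=\frac{\sum_jK(u_{2j})R_j(t)e^{g(X_j)}}{\sum_jK(u_{1j})R_j(t)e^{g(X_j)}} .$$

(If either sum vanishes, $\bar Z_g(t)$ does not depend on $g$.) Passing from $g_a$ to $\hat g_a$ multiplies this ratio by a factor between $e^{-\varepsilon_n}$ and $e^{\varepsilon_n}$. Passing from $g_a$ to $g_{a+s}$ multiplies it by exactly $e^s$. Hence, for every sample and every $a$,

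$$U(g_{a+s})\le U(\hat g_a)\le U(g_{a-s})\qquad\text{whenever }s\ge\varepsilon_n .$$

Take $a=\alpha_z$ and $s=\eta/\sqrt m$ with $\eta>0$ fixed. By (A.6), and (A.4) at $z\pm\eta$, we have $|m^{-1/2}U(\hat g_{\alpha_z})-W_n+\kappa z|\le2\kappa\eta$ with probability tending to one. As $\eta$ is arbitrary,

$$m^{-1/2}U(\hat g_{\alpha_z})\xrightarrow{D}W-\kappa z .$$

*Inversion.* For large $z$, the score changes sign between $\alpha_{-z}$ and $\alpha_z$ with limiting probability as close to one as we please. So a maximizer exists with probability tending to one. When it does, concavity gives

$$U(\hat g_{\alpha_z})<0\ \Longrightarrow\ \hat\alpha\le\alpha_z\ \Longrightarrow\ U(\hat g_{\alpha_z})\le0 .$$

Therefore $P\{\sqrt m(\hat\alpha-\alpha-b_n)\le z\}\to P(W/\kappa\le z)$ for every $z$, which is the assertion. □

PROOF OF (A.6). There is nothing to prove if $p=0$. Otherwise fix $x=x_l$, and put $m_1=nh_1$ and $v_i=(X_i-x)/h_1$. We now use the preliminary formulas with $\tilde h=h_1$, $w_i=K(v_i)$ and $Z_i=(v_i,\dots,v_i^{p_1})^T$, which is bounded where $w_i>0$. Let $g$ be the Taylor polynomial of $\psi$ at $x$ of degree $p_1$. The first step maximizes the concave function $L(\theta)=\ell_w(g+\theta^TZ)$, and the maximizer has coordinates $\hat\theta_r=h_1^r\{\hat\beta_{lr}-\psi^{(r)}(x)/r!\}$.

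The gradient $L'(0)$ is given by (A.2). The first sum there has second moment $O(m_1)$ by (A.1). The second has absolute mean $O(m_1h_1^{p_1+1})$, which is $O(\sqrt{m_1})$ by condition 5. Thus $L'(0)=O_p(\sqrt{m_1})$.

For a unit vector $d$, we have $-d^TL''(\theta)d=\sum_i\int w_iV\,dN_i$, where $V(t)$ is the variance of the $d^TZ_j$ under weights proportional to $w_jR_j(t)e^{g(X_j)+\theta^TZ_j}$. Since $\kappa>0$, we can choose $\tau$ with $a_x(\tau)>0$ and $\int_0^\tau a_x\,d\Lambda_0>0$. For $t\le\tau$ and $|\theta|\le1$, we have $R_j(\tau)\le R_j(t)\le1$, and $g+\theta^TZ-\psi$ is bounded on the window. Hence

$$V(t)\ge c\,\min_{s\in\mathbb R}\frac{\sum_jw_jR_j(\tau)e^{\psi(X_j)}(s+d^TZ_j)^2}{\sum_jw_je^{\psi(X_j)}}\ge c\,\frac{\lambda_{\min}(\Gamma_n)}{B_K(0)},$$

where $\Gamma_n$ is the matrix with entries $B_{u^{r+k}K}(\tau)$, $0\le r,k\le p_1$. In probability, $B_K(0)\to a_x(0)$ and $\Gamma_n\to a_x(\tau)(\int u^{r+k}K)_{r,k}$. This limit is positive definite because $K$ is a density. Moreover $m_1^{-1}\sum_iw_iN_i(\tau)\to\int_0^\tau a_x\,d\Lambda_0>0$ in probability, by (A.1) and (A.3). So, with probability tending to one,

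$$L(\theta)-L(0)\le|L'(0)|\,|\theta|-c'm_1|\theta|^2\qquad\text{for all }|\theta|\le1,$$

and the right side is negative on $|\theta|=1$. By concavity, maximizers then exist and all lie in the unit ball. Since $L(\hat\theta)\ge L(0)$, they satisfy $|\hat\theta|\le|L'(0)|/(c'm_1)=O_p(m_1^{-1/2})$.

Finally, $\hat Q_l(y)-Q_l(y)=\sum_{r=1}^p\hat\theta_r\{(y-x)/h_1\}^r$ has no constant term, and $|y-x|=O(h)$ on $J_l$. Therefore

$$\sqrt m\,\varepsilon_n=O_p\big\{\sqrt{m/m_1}\;h/h_1\big\}=O_p\{(h/h_1)^{3/2}\}=o_p(1).\qquad\square$$

PROOF OF THEOREM 2. Take an increasing diffeomorphism $\chi:\mathbb R\to(-2,2)$ with $\chi(y)=y-x$ for $|y-x|\le1$, and set $X'=\chi(X)+4I\{G=2\}$. This variable has a density and determines $(X,G)$, so (1.1) holds with covariate $X'$. Near $0$ and $4$, its risk function, density and at-risk probability are translates of those of groups 1 and 2 near $x$. For large $n$, $\hat\rho$ is the estimator $\hat\alpha$ computed from $X'$ with $x_1=0$ and $x_2=4$. Theorem 1 now applies. □
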